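# Replay Extrapolates: The Round Complexity of Bilevel Data Curation for Smooth Identifiable Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data curation improves a language model by choosing nonnegative weights for its fine-tuning responses. We study how often those responses must be regenerated. We assume a smooth identifiable autoregressive model, fixed questions, a corpus sampled from the initial model, and exact weighted fine-tuning.

Consider a fixed finite-window model, responses of length $D$, and a known target at constant distance. Offline selection needs $e^{\Theta(D)}$ responses. With a sufficiently large polynomial number of responses per round, reweighting the latest generation takes $\Theta(\sqrt{D/\log D})$ rounds. Our main result is that replaying earlier generations reduces this to $\Theta(\log D)$, provided the normalized Fisher matrices of the questions nowhere share an eigenvector. Assigning different generations to different questions lets nonnegative weights extrapolate. Some diversity is necessary: if the matrices commute at the initial model, replay needs $\Omega((D/\log D)^{1/4})$ rounds. Under a further spanning condition, re-solving the bilevel problem on the accumulated responses reaches an approximate stationary point of the validation loss in $O(\log D)$ rounds.

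## 1 Introduction

People do not learn from their latest experience alone. Older episodes are replayed and interleaved with new ones, and this is thought to support generalization [3]. A language model trained on its own outputs has a similar choice. It can keep only its newest responses, or it can return to those of its earlier versions.

Bilevel data selection (BDS) weights a supervised fine-tuning (SFT) corpus so that the fine-tuned model does well on trusted validation data [2]. Xiao et al. [1] add *online self-refining generation*: some questions receive new responses from the current model, while the others keep old ones. Their experiments favor this over offline selection, and they motivate it by question diversity. Their comparison theorems assume that the corpus already contains a sample fitted exactly by a validation-optimal model. Offline BDS is then already optimal, so those theorems cannot show what regeneration adds.

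We ask which models can be reached after $K$ rounds of regeneration when no such sample is available. The obstacle is response length. Among $n$ sampled responses of $D$ tokens, even the best differs from a typical one by only about $\sqrt{\log n/D}$ per token. Selection within one generation can move the model no further than that.

This limit does not apply across generations. Suppose some questions use one checkpoint's responses and the others use another's. The refitted model is then approximately a *matrix-weighted* average of the two checkpoints. When the matrices are sufficiently noncommuting, we compose such averages into an extrapolation, so that a small improvement grows geometrically.

The table summarizes the bounds for a fixed regular finite-window model (Section 2), a fixed known target, and a small fixed accuracy. The last three rows use $D^a$ responses per question per round, for a large constant $a$.

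| Responses available | Cost of reaching the target |
|---|---|
| Offline corpus | $e^{\Theta(D)}$ responses |
| Latest generation | $\Theta(\sqrt{D/\log D})$ rounds |
| All generations, diverse questions | $\Theta(\log D)$ rounds |
| All generations, commuting questions | $\Omega((D/\log D)^{1/4})$ rounds |

### 1.1 Related Work

**Data selection and mixing.** For fixed data, theory describes the sparsity of warm-started weights [4] and the best frequency of weight updates [5]. Thrush et al. [6] show experimentally that synthetic data can steer SFT toward differentiable targets. They train the generator by reinforcement learning, whereas our generator is always a past SFT checkpoint.

**Self-training.** Generating, filtering and refitting is a standard loop [7], and coverage is a central quantity in the theory of such post-training [8, 9]. Ferbach et al. [10] prove that curated retraining optimizes a reward. Yi et al. [11] prove convergence of verifier-filtered linear regression with an orthonormal design, which is a commuting case in our terminology. Accumulating all generations with equal weights bounds the error in linear regression [12]. Wang et al. [13] show that stale samples can speed up reward-weighted updates over finitely many actions. RISE [14] extrapolates checkpoints explicitly, in weight or logit space. To our knowledge, neither the bounds above nor the extrapolation guarantee for replay was known.

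**Sampling and matrix averages.** Theorem 1 adapts familiar ideas: the exponential cost of importance sampling [15], square-root annealing schedules [16], and a likelihood–Hellinger inequality [17]. Chamberlain and Leamer [18] showed that matrix-weighted averages can leave the convex hull of their inputs. Chazan and Miranker [19] showed that stale values can destabilize linear iterations. Our eigenvector criterion follows the argument of Shemesh [20]. Our replay schedule uses de Casteljau's recursion with matrix coefficients, in the spirit of Feynman's ordered operator calculus [21].

### 1.2 Our contributions

All results assume smoothness and identifiability (Assumptions 1 and 2). None assumes convexity or separability.

- **C1)** We bound the tradeoff between rounds and responses for offline and on-policy curation. The bounds match up to constants in the exponent for fixed finite-window models (Theorem 1).
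- **C2)** For diverse questions and a known target, we give a replay schedule with logarithmically many rounds and a matching lower bound in $D$ (Theorem 3). For an explicit family of models, the separation from on-policy curation persists when the dimension is any polynomial in $D$ (Proposition 7).
- **C3)** For fixed finite-window models, commuting questions force polynomially many rounds (Theorem 5). Under a spanning condition, repeatedly solving BDS exactly attains approximate stationarity in logarithmically many rounds (Theorem 6).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $[A,A']=AA'-A'A$. Parameters lie in $\Theta=\{\theta\in\mathbb R^h:\|\theta\|\le4\}$. The initial model $\theta_0$ and the target $\theta^*$ lie in the unit ball, and $r=\|\theta^*-\theta_0\|$. The accuracy is $\epsilon\in(0,1]$.

**SFT.** The questions are $x^1,\dots,x^N$, and responses have $D$ tokens from a finite vocabulary. For $z=(x,y)$ with prefixes $s_d=(x,y_{<d})$, the per-token loss and squared Hellinger distance are
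$$f(\theta;z)=-\frac1D\sum_{d}\log\pi_\theta(y_d\mid s_d),\qquad \mathsf d_z(\theta,\theta')=\frac1D\sum_{d}\Big\|\sqrt{\pi_\theta(\cdot\mid s_d)}-\sqrt{\pi_{\theta'}(\cdot\mid s_d)}\Big\|^2 .$$
For $S\subseteq[N]$, let
$$F_S(\theta;\theta')=\frac1N\sum_{i\in S}\mathbb E_{y\sim\pi_{\theta'}(\cdot\mid x^i)}f(\theta;x^i,y),\qquad F=F_{[N]}.$$
Derivatives act on the first argument. The Fisher matrix of question $i$ is $H_i(\theta)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x^i)}\nabla^2f(\theta;x^i,y)\succeq0$. Put $H_\lambda=\sum_i\lambda_iH_i$ and $H=\frac1N\sum_iH_i$.

**Bilevel data curation.** Fix a compact set $\Lambda$ of allowed distributions on questions, containing the uniform one. A weighting $w$ is a probability vector on responses whose question marginal lies in $\Lambda$. On a given pool of responses,
$$\texttt{BDS}:\quad\min_{w,\theta}\ \mathcal L_{\rm val}(\theta)\quad\text{s.t.}\quad\theta\in\arg\min_{\theta'\in\Theta}\sum_zw_zf(\theta';z).\tag{1}$$

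In round $k$, checkpoint $\theta_{k-1}$ generates a *batch* of $G$ independent responses to each question. A curator chooses $w$, and $\theta_k$ is a lower-level minimizer in (1). The curator is *on-policy* if it uses only the newest batch, and uses *replay* if it may use all batches. Offline selection is the case of one round. After $K$ rounds there are $n=KNG$ responses.

The curator may know the model family and $\theta^*$, which plays the role of the validation minimizer. Our lower bounds hold even if it also chooses among lower-level minimizers.

**Assumption 1 (Smoothness).** There are $B,L\ge1$ such that the following hold on $\Theta$. The first three derivatives of every $\log\pi_\theta(a\mid s)$ have norm at most $B$. For every $S$, the matrix $\nabla^2F_S(\theta;\theta')$ has norm at most $L$ and is $L$-Lipschitz in each argument.

**Assumption 2 (Identifiability).** There are $\mu\in(0,1]$, $\beta\le\frac12$ and sets $\mathcal R_i$ of *typical* responses such that $\pi_\theta(\mathcal R_i\mid x^i)\ge1-\beta$ for all $\theta\in\Theta$, and
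$$\sum_i\lambda_i\min_{y\in\mathcal R_i}\mathsf d_{(x^i,y)}(\theta,\theta')\ge\mu\|\theta-\theta'\|^2\qquad(\lambda\in\Lambda,\ \theta,\theta'\in\Theta).$$

For $\mathcal L_{\rm val}=F(\cdot\,;\theta^*)$, the excess validation loss lies between $\frac\mu2\|\theta-\theta^*\|^2$ and $\frac L2\|\theta-\theta^*\|^2$. Bounds on distance are thus also bounds on this loss.

**Finite-window models.** Suppose the next-token probabilities are positive and $C^3$ in $\theta$, and depend only on the question and the last $\ell$ tokens, with fixed initial padding. The architecture is otherwise arbitrary. Call the model *regular* if, for each $\lambda\in\Lambda$, the map from $\theta$ to the next-token probabilities of the questions with $\lambda_i>0$ is injective and has injective derivative.

For large $D$, a regular model satisfies both assumptions with $B,L,\mu$ independent of $D$ and $\beta=e^{-\Omega(D)}$. Its Fisher matrices converge uniformly to limits $\bar H_i$. Appendix D verifies these facts.

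## 3 Offline selection and on-policy refinement

For an integer $M\ge1$, define
$$\delta_M^2=\frac2D\Big(\log(30n)+\frac hM\log(9BD)\Big),\qquad \Delta^2=\frac{\log G}{8B^2D}.$$

**Theorem 1 (The square-root law).** Suppose Assumptions 1 and 2 hold.

(a) For every on-policy curator whose weights are at most $1/M$, with probability at least $0.9-n\beta$,
$$\|\theta_K-\theta_0\|\le K\delta_M/\sqrt\mu .$$

(b) Suppose $G$ exceeds a fixed polynomial in $h,B,1/\mu,D,1/\epsilon,\log N$, and $\log G\ge32B^2Dr^2/K^2$. Then an on-policy curator with uniform question weights gets within $\epsilon$ of $\theta^*$ in at most $K$ rounds, with probability at least $0.9$.

The proof is in Appendix B. Taking $M=1$ places no restriction on the weights. For a fixed regular finite-window model, the necessary and sufficient number of responses is therefore $\exp(\Theta(D/K^2))$, up to polynomial factors.

The weights in (b) are clipped importance ratios whose numerator is the model we want to reach next.

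## 4 Online refinement with replay

### 4.1 Question diversity

At a point $\theta$, define the normalized Fisher matrices
$$A_S=\Big(\sum_{i}H_i\Big)^{-1}\sum_{i\in S}H_i .$$
They are self-adjoint for the inner product with norm $\|v\|_H^2=v^\top Hv$, and their spectra lie in $[0,1]$.

**Definition 1.** Let $J\ge1$ and $\gamma\in(0,1]$. The questions are *$(J,\gamma)$-diverse* at $\theta$ if
$$\frac1J\sum_{j=1}^J\big\|[A_j,A_j']\,W_jv\big\|_H^2\ge\gamma\|v\|_H^2\qquad\text{for all }v,$$
for some matrices $A_j,A_j'$ of the form $A_S$ and some products $W_j$ of at most $J$ such matrices.

**Lemma 2.** The questions are $(J,\gamma)$-diverse for some $J,\gamma$ if and only if the matrices $A_S$ have no common eigenvector. In that case one may take $J=h$. This holds whenever, for some $s\le N$, no nonzero vector lies in the ranges of $s$ of the $H_i$, and $\sum_iH_i$ stays invertible after any $s-1$ questions are deleted.

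Thus it suffices that no direction is shared by many questions and that no small set of questions is indispensable.

### 4.2 Logarithmically many rounds

**Theorem 3 (Main theorem).** Suppose Assumptions 1 and 2 hold.

(a) Suppose the questions are $(J,\gamma)$-diverse at every $\|\theta\|\le3$. Let $G$ exceed a fixed polynomial in $h,B,L/\mu,J/\gamma,D,1/\epsilon,\log N$. Then, with probability at least $0.9$, Algorithm 1 gets within $\epsilon$ of $\theta^*$ in
$$K\le\operatorname{poly}\Big(\frac L\mu,\frac J\gamma\Big)\cdot\log\frac4\epsilon\cdot\log\Big(2+\frac{B^2D}{\log G}\Big)$$
rounds. This holds for every choice of lower-level minimizers. Every question has weight $1/N$ in every round.

(b) For every curator with replay, with probability at least $0.9-n\beta$,
$$\min\{1,\|\theta_K-\theta_0\|^2\}\le2\delta_1^2\,(3B/\mu)^K .$$

The proof is in Appendix C. Consider a regular finite-window model whose limiting matrices $A_S$ have no common eigenvector at any $\|\theta\|\le3$. The best $\gamma$ for $J=h$ is continuous in the Fisher matrices, so it is bounded below for large $D$. The two parts then give $\Theta(\log D)$ rounds for polynomial $G$.

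### 4.3 Extrapolation and algorithm design

We use two kinds of round. A *mix* trains on a convex combination of batches. It returns, to first order, the same combination of checkpoints. A *splice* uses checkpoint $q$'s responses on $S$ and checkpoint $p$'s responses elsewhere. To first order, it returns
$$(I-A_S)\,p+A_S\,q.\tag{2}$$
Neither operation ranks responses by their content.

**Interpretation.** Take independent binary tokens, two parameters $(\theta^1,\theta^2)$, and three questions with logits $\theta^1$, $\theta^2$ and $\theta^1+\theta^2$. For illustration, allow infinite batches and train on two questions at a time. The fit then matches both logits exactly. Start from checkpoints $(0,0)$ and $(t,0)$.

1. Question 1 from $(0,0)$ and question 3 from $(t,0)$ give $(0,t)$.
2. Question 1 from $(t,0)$ and question 2 from $(0,t)$ give $(t,t)$.
3. Question 2 from $(0,0)$ and question 3 from $(t,t)$ give $(2t,0)$.

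Three rounds have doubled the displacement. The next identity is the basis for doing this with general Fisher matrices and uniform question weights.

**Lemma 4 (Splices compute commutators).** Start with $q_j=p+(j/2m)^2u$ for integers $|j|\le2m$. A *sweep* of type $(A,\pm)$ replaces each $q_j$ simultaneously by $(I-A)q_j+Aq_{j\pm1}$, dropping the index that has no such neighbor. Apply $m$ sweeps of each of the types $(A,+)$, $(A',+)$, $(A,-)$, $(A',-)$, in this order. The one remaining point is $p+Uu$, where
$$U=\frac12[A',A]+\frac{A-A^2+A'-A'^2}{2m}.\tag{3}$$

A commutator of self-adjoint matrices is skew-adjoint, so its square is negative semidefinite. This supplies the minus sign that nonnegative weights appear to lack. Appendix C builds from it a schedule of mixes and splices that sends $(p,q)$ approximately to $p+T(q-p)$. Here $T$ is close to $(1+1/b)I$, with $b=\lceil48/\gamma\rceil$.

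> **Algorithm 1: Curation by replay**
>
> Set $c=\theta_0$ and $\kappa=1+0.8/b$. Choose a stride $\eta=1/\operatorname{poly}(L/\mu,J/\gamma)$. While $\|\theta^*-c\|>\epsilon$:
>
> 1. Let $u$ point from $c$ toward $\theta^*$, with length $\min\{\eta,\|\theta^*-c\|\}$. Compute $H$ and $T$ at $c$. Let $k\ge0$ be the least integer with $\kappa^{-k}\|u\|_H\le\sqrt\mu\,\Delta$.
> 2. **Seed.** Importance-weight $c$'s batch toward $c+T^{-k}u$ and fit a checkpoint $q$.
> 3. **Amplify.** Repeat $k$ times: replace $q$ by the output of the $T$-schedule on $(c,q)$.
> 4. Set $c=q$.

Only the seed rounds compare individual responses. Their number is bounded independently of $D$.

### 4.4 Commuting questions and greedy BDS

In this subsection, fix a regular finite-window model and an integer $a\ge9$. Let $G=D^a$ and $D\to\infty$. Constants may depend on everything except $D$. The proofs are in Appendix D.

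**Theorem 5 (Some diversity is necessary).** Suppose the limiting matrices $A_S$ commute at $\theta_0$, as they always do when $N\le2$. There is $c_0>0$ such that, for every curator with replay, with probability at least $0.9-o(1)$, the first $c_0(D/\log D)^{1/4}$ checkpoints lie within $o(1)$ of $\theta_0$.

Algorithm 1 plans ahead. *Greedy BDS* instead solves (1) globally in each round and regenerates from the solution. For this method we use the following condition.

**Spanning condition.** For all $\|\theta\|\le3$ and all nonzero $g,v$, there are $\lambda\in\Lambda$ and $i$ such that $\lambda_i\,g^\top\bar H_\lambda^{-1}\bar H_iv>0$.

**Theorem 6 (Greedy BDS).** Let $\mathcal L_{\rm val}$ be a fixed $C^2$ function with $\{\mathcal L_{\rm val}\le\mathcal L_{\rm val}(\theta_0)\}\subseteq\{\|\theta\|\le3\}$. With probability at least $0.9-o(1)$, greedy BDS produces a checkpoint with $\|\nabla\mathcal L_{\rm val}\|\le\epsilon$ within:

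(a) $O(\sqrt{D/\log D})$ rounds, if its pool is the newest batch;

(b) $O(\log D)$ rounds, if its pool contains all batches and the spanning condition holds.

## 5 Examples

A *logistic head* emits independent binary tokens with logit $a_i^\top\theta$ on question $i$, where $a_i\in\mathbb R^h$ is a frozen feature. Features are in *general position* if any $h$ of them are linearly independent.

**Proposition 7.** Let $h\ge2$, let the features be in general position, and let $\Lambda=\{\lambda:\min_i\lambda_i\ge\lambda_{\min}\}$ with $0<\lambda_{\min}\le1/N$.

(a) If $N=h$, the matrices $A_S$ commute.

(b) If $N\ge h+1$, the questions are diverse at every $\theta$.

(c) If $N\ge2h+1$ and $\lambda_{\min}$ is small enough, the spanning condition holds.

(d) Separately, for every even $h$ there is a logistic head with $h\le N=O(h^2)$ and uniform question weights for which $J=1$, $\beta=0$, $B=O(h^{3/2})$, and $L,\mu,\gamma$ are absolute constants.

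The proof is in Appendix E. For the family in (d), fix $r$ and $\epsilon<r/2$, and let $G$ be a sufficiently large polynomial in $h$ and $D$. Theorem 1 with $M=N$ shows that on-policy curation needs $\Omega(\sqrt{D/\log(hD)})$ rounds. Replay needs $O(\log(hD))$. The separation therefore does not require responses to be long compared with the model dimension.

## 6 Conclusions and limitations

For smooth identifiable models, regeneration removes the exponential cost of offline selection. With diverse questions, replay then reduces the number of rounds from a square root of the response length to a logarithm.

**Limitations and broader impacts.** Identifiability excludes models with redundant parameters, and we assume exact lower-level minimization. The polynomials in our bounds are large. The lower bounds concern the constraint in (1). They do not cover methods that also train directly on the validation loss, such as the finite-penalty updates of [1], and we claim no statistical advantage over those methods. We do not know whether the exponent $1/4$ is tight. Theorem 3 applies equally to harmful targets, so a pipeline audit should examine the replay schedule as well as individual responses.

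---

# Supplementary Material

## A Basic estimates

Write $\theta_z$ for the checkpoint that generated $z$, and $\hat\theta$ for any lower-level minimizer. Squared Hellinger distance is at most KL divergence. Together with the triangle inequality and Taylor's theorem, this gives
$$\mathsf d_z(\theta,\theta')\ge\tfrac12\mathsf d_z(\theta,c)-\mathsf d_z(c,\theta'),\qquad \mathsf d_z(c,\theta')\le\tfrac B2\|c-\theta'\|^2,\tag{4}$$
$$\mathbb E_{\theta'}[f(\theta;z)-f(\theta';z)]\ge\mathbb E_{\theta'}\mathsf d_z(\theta,\theta').\tag{5}$$
Draw a question from $\lambda\in\Lambda$, and draw its response from any mixture of models in $\Theta$. Since $\beta\le\frac12$, Assumption 2 gives
$$\mathbb E\,\mathsf d_z(\theta,c)\ge\tfrac\mu2\|\theta-c\|^2.\tag{6}$$
Hence $F(\theta;c)-F(c;c)\ge\frac\mu2\|\theta-c\|^2$ and $H_\lambda\succeq\mu I$. Also $\nabla F_S(c;c)=0$.

**Lemma 8.** With probability at least $0.9$, the following holds for each of the first $K$ batches, every probability vector $w\le1/M$ on that batch, and every $\theta\in\Theta$:
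$$\sum_zw_z[f(\theta;z)-f(\theta_z;z)]\ge\sum_zw_z\mathsf d_z(\theta,\theta_z)-\delta_M^2 .$$

*Proof.* Let $\alpha_d=\sum_a\sqrt{\pi_\theta(a\mid s_d)\pi_{\theta_z}(a\mid s_d)}$, and define
$$Z_z(\theta)=\frac D2\big[\mathsf d_z(\theta,\theta_z)-f(\theta;z)+f(\theta_z;z)\big]=\sum_d\Big[1-\alpha_d+\frac12\log\frac{\pi_\theta(y_d\mid s_d)}{\pi_{\theta_z}(y_d\mid s_d)}\Big].$$
The exponential of the $d$-th term has conditional mean $\alpha_de^{1-\alpha_d}\le1$. Responses in a batch are conditionally independent. So for fixed $\theta$ and $M$ fixed positions in one batch, $\Pr(\sum Z_z\ge t)\le e^{-t}$.

There are at most $n^M$ choices of batch and positions. Each $Z_z$ is $BD$-Lipschitz, and $\Theta$ has a $1/(BD)$-net of size at most $(9BD)^h$. By a union bound, with probability at least $0.9$, every such average $\frac1M\sum Z_z(\theta)$ is at most
$$1+\log n+\tfrac hM\log(9BD)+\log10\le D\delta_M^2/2 .$$
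Every $w\le1/M$ is a convex combination of uniform vectors on $M$ positions. ∎

**Lemma 9.** Suppose the event of Lemma 8 holds with $M=1$, and all responses are typical. Let $c\in\Theta$, and let a weighting be supported on responses with $\|\theta_z\|\le3$ and $\|\theta_z-c\|\le\rho$. Then $\|\nabla f(\theta_z;z)\|\le\sqrt{2B}\,\delta_1$ for these responses, and
$$\mu\|\hat\theta-c\|^2\le3B\rho^2+4\delta_1^2 .$$

*Proof.* The point $\theta_z-\nabla f(\theta_z;z)/B$ lies in $\Theta$ and lowers $f(\cdot\,;z)$ by at least $\|\nabla f(\theta_z;z)\|^2/(2B)$. Lemma 8 bounds this decrease by $\delta_1^2$, which proves the first claim. Hence
$$f(c;z)-f(\theta_z;z)\le\sqrt{2B}\,\delta_1\rho+\tfrac B2\rho^2\le\delta_1^2+B\rho^2 .$$
By Lemma 8, (4) and Assumption 2,
$$\sum_zw_z[f(\hat\theta;z)-f(\theta_z;z)]\ge\tfrac\mu2\|\hat\theta-c\|^2-\tfrac B2\rho^2-\delta_1^2 .$$
Compare the two bounds using the optimality of $\hat\theta$. ∎

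Put $\xi=10B\sqrt h\,G^{-1/8}$.

**Lemma 10 (Importance weighting).** Let $G$ exceed a fixed polynomial in $h$ and $\log N$. Fix $t\in\Theta$ with $\|t-c\|\le\Delta$ before checkpoint $c$ generates its batch. Within each question, weight responses proportionally to $\min\{R,G^{3/4}\}$, where $R=\pi_t(y\mid x)/\pi_c(y\mid x)$.

With probability at least $1-1/G$, for every question and every $\theta\in\Theta$, the weighted mean of $\nabla f(\theta;z)$ is within $\xi$ of its mean under $\pi_t$. With uniform question weights, it follows that $\|\hat\theta-t\|\le2\xi/\mu$.

*Proof.* Let $\tau=B\Delta$. Each token ratio lies in $[e^{-\tau},e^{\tau}]$. Its conditional second moment is at most $\min\{1+(e^\tau-1)^2,e^\tau\}\le e^{4\tau^2}$. Thus $\mathbb E_cR^2\le e^{4D\tau^2}=\sqrt G$.

Let $|\varphi|\le1$. Clipping changes $\mathbb E_c[R\varphi]=\mathbb E_t\varphi$ by at most $G^{-3/4}\mathbb E_cR^2\le G^{-1/4}$. By Bernstein's inequality, the sample mean of $\min\{R,G^{3/4}\}\varphi$ is within $4G^{-1/8}$ of $\mathbb E_t\varphi$, except with probability $2e^{-G^{1/8}}$.

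Apply this to $\varphi=1$ and to each coordinate of $\nabla f(\theta;\cdot)/B$, for $\theta$ in a $1/G$-net. The total failure probability is at most $2N(h+1)(9G)^he^{-G^{1/8}}\le1/G$. Normalizing the weights at most doubles the error. The gradient error on all of $\Theta$ is therefore at most $8B\sqrt h\,G^{-1/8}+2B/G\le\xi$.

Finally, optimality gives $\frac\mu2\|\hat\theta-t\|^2\le F(\hat\theta;t)-F(t;t)\le\xi\|\hat\theta-t\|$. ∎

Taking $t=c$ gives the same gradient bound for an unweighted batch.

## B Proof of Theorem 1

(a) With probability at least $0.9-n\beta$, Lemma 8 holds and all responses are typical. Apply it at $\theta=\theta_k$ to the batch of $\theta_{k-1}$. The left side is nonpositive by optimality. Assumption 2 then gives $\mu\|\theta_k-\theta_{k-1}\|^2\le\delta_M^2$. Sum the step lengths.

(b) At checkpoint $c$, apply Lemma 10 to the point at distance $\min\{\Delta,\|\theta^*-c\|\}$ toward $\theta^*$. Since $\Delta\ge1/(3B\sqrt D)$, a polynomial $G$ ensures $2\xi/\mu\le\min\{\epsilon,\Delta/2\}$. While the distance exceeds $\Delta$, each round reduces it by at least $\Delta/2$. One further round finishes. This uses at most $\lceil2r/\Delta\rceil\le K$ rounds. The failure probability is at most $\lceil2r/\Delta\rceil/G\le0.1$. ∎

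## C Proofs for replay

### C.1 Proof of Lemma 2

A common eigenvector is annihilated by every matrix $[A,A']W$, so it rules out diversity.

Conversely, suppose $v\ne0$ is annihilated by all such matrices in which $W$ has at most $h$ factors. The spans of $\{Wv\}$ over products of increasing length stabilize within $h$ steps. The resulting subspace is invariant, and the $A_S$ commute on it. Being self-adjoint, they have a common eigenvector there.

So if there is no common eigenvector, each nonzero $v$ survives some $[A,A']W$. Choose such matrices successively, reducing their common kernel each time. At most $h$ choices make the kernel trivial, which gives diversity with $J=h$.

For the last claim, let $v$ be a common eigenvector. Each $H_iv$ is a multiple of $Hv\ne0$. Thus $Hv$ lies in the range of every $H_i$ with $H_iv\neq0$, and there are at most $s-1$ such questions. Deleting them leaves $v$ in the kernel of the sum, a contradiction. ∎

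### C.2 Proof of Lemma 4

One sweep of type $(A,\pm)$ sends the sequence $v_0+jv_1+j^2v_2$ to the sequence with coefficients $(v_0\pm Av_1+Av_2,\ v_1\pm2Av_2,\ v_2)$. By induction, $m$ sweeps give
$$\big(v_0\pm mAv_1+[m^2A^2+m(A-A^2)]v_2,\quad v_1\pm2mAv_2,\quad v_2\big).$$
Initially $(v_0,v_1,v_2)=(p,0,u/4m^2)$. The linear coefficients entering the four phases are $0$, $2mAv_2$, $2m(A+A')v_2$ and $2mA'v_2$. In the final constant term, the matrix multiplying $m^2v_2$ is
$$A^2+(2A'A+A'^2)+(A^2-2A(A+A'))+(A'^2-2A'^2)=2[A',A].$$
The matrix multiplying $mv_2$ is $2(A-A^2+A'-A'^2)$. The surviving index is $j=0$, which gives (3). ∎

### C.3 Realizing an extrapolation

In C.3 and C.4, $C$ denotes a quantity bounded by a universal polynomial in $L/\mu$ and $J/\gamma$. It may change between occurrences. Assume that the gradient bound of Lemma 10 holds for every unweighted batch. Fix $c$ with $\|c\|\le3$, and evaluate $H$ and $A_S$ at $c$.

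**Lemma 11.** Let $\sqrt\xi\le\rho\le1/C$. A mix or splice of checkpoints within $\rho$ of $c$ returns, respectively, their convex combination or (2), with error at most $C\rho^2$.

*Proof.* In both cases the population objective is, up to a constant,
$$\Phi(\theta)=\sum_l\alpha_l[F_{S_l}(\theta;p_l)-F_{S_l}(p_l;p_l)],$$
where $\alpha_l\ge0$, $\sum_l\alpha_l\mathbf 1_{S_l}\equiv1$ and $\sum_l\alpha_l\le2$. The empirical gradient is within $\xi$ of $\nabla\Phi$ everywhere.

Assumption 1 gives $\Phi(c)\le L\rho^2$. By (4)–(6), $\Phi(\theta)\ge\frac\mu4\|\theta-c\|^2-\Phi(c)$. Optimality gives $\Phi(\hat\theta)\le\Phi(c)+\xi\|\hat\theta-c\|$. Together these imply $\|\hat\theta-c\|\le C\rho$. Thus every global minimizer is interior, and $\|\nabla\Phi(\hat\theta)\|\le\xi$.

Since $\nabla F_S(p;p)=0$ and the Hessian is Lipschitz in both arguments,
$$\nabla F_{S_l}(\hat\theta;p_l)=HA_{S_l}(\hat\theta-p_l)+O(C\rho^2).$$
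Sum with weights $\alpha_l$, and use $\sum_l\alpha_lA_{S_l}=I$ and $H\succeq\mu I$. This gives $\|\hat\theta-\sum_l\alpha_lA_{S_l}p_l\|\le C\rho^2$. ∎

For the rest of C.3, norms, adjoints and the semidefinite order refer to the $H$ inner product. Since $\mu I\preceq H\preceq LI$, Lemma 11 holds in this norm too.

Call a matrix $X$ *realizable* if the following holds whenever $\sqrt\xi\le\rho\le1/C$. From any checkpoints $p,q$ within $\rho$ of $c$, at most $C$ mixes and splices produce a checkpoint within $C\rho^2$ of $p+X(q-p)$. We have five rules.

1. Each $A_S$ is realizable, by one splice. This includes $I=A_{[N]}$.
2. If $X$ is realizable, so is $I-X$. Exchange $p$ and $q$.
3. An average of at most $C$ realizable contractions is realizable. Mix their outputs.
4. A product of at most $C$ realizable contractions is realizable. Apply the factors successively, keeping $p$ fixed. The errors at most add, and every partial output stays within $4\rho$ of $c$.
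5. For $m\le C$ and $A,A'$ of the form $A_S$, the matrix $U$ in (3) is realizable.

To prove rule 5, create the $4m+1$ initial points by mixes and execute the sweeps by splices. This takes $O(m^2)$ rounds. In an orthonormal eigenbasis of $A$, a sweep replaces each scalar sequence by a convex combination of two of its shifted restrictions. It therefore does not increase the norm $(\sum_j\|v_j\|^2)^{1/2}$.

Apply this first to the ideal sequence $q_j-p$. Every ideal point stays within $2\sqrt{4m+1}\,\rho$ of $p$. Apply it next to the sequence of errors. By induction and Lemma 11, each sweep adds at most $C\rho^2$ to the error norm, and the actual points remain within $C\rho$ of $c$. Lemma 4 completes the proof of the rule.

We nest these rules only a bounded number of times, so all constants remain polynomial.

**Lemma 12 (Extrapolation).** If the questions are $(J,\gamma)$-diverse at $c$, there is a realizable $T$ with
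$$\big\|T-(1+\tfrac1b)I\big\|\le\tfrac1{5b},\qquad b=\lceil48/\gamma\rceil .$$

*Proof.* Take $m=2b$. Let $U_j=\frac12[A_j',A_j]+E_j/m$ be the matrix (3), where $0\preceq E_j\preceq\frac14I$. Since $[A',A]=[A'-\frac12I,A-\frac12I]$, the commutator has norm at most $\frac12$. Hence $\|U_j\|\le\frac12$.

Exchanging $A_j$ and $A_j'$ realizes $U_j^*$, and reversing the product realizes $W_j^*$. Therefore both of the following are realizable contractions:
$$P=\frac1J\sum_jW_j^*U_j^*U_jW_j,\qquad Q=\frac1J\sum_jW_j^*U_jU_jW_j .$$
Since $U_j+U_j^*=2E_j/m$, we have $\|P+Q\|\le1/(4m)$. Diversity and the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ give
$$\tfrac14I\succeq P\succeq\Big(\frac\gamma8-\frac1{16m^2}\Big)I\succeq\frac\gamma{16}I .$$

The matrix $Y=\frac1b\sum_{l=0}^{b-1}(I-P)^l$ is a realizable contraction, and $PY=\frac1b(I-(I-P)^b)$. Set $T=I-QY$, which is realizable by rules 4 and 2. Then
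$$T=(1+\tfrac1b)I-\tfrac1b(I-P)^b-(P+Q)Y .$$
The last two terms have total norm at most $(e^{-3}+\frac18)/b<1/(5b)$. ∎

### C.4 Proof of Theorem 3

(a) Consider one pass of Algorithm 1. Lemma 12 gives $\|T^{-1}\|_H\le1/\kappa$ and $\|T\|_H\le1+1.2/b$. In particular,
$$\kappa^2-\|T\|_H\ge0.4/b.\tag{7}$$
For $0\le j\le k$, put $u_j=T^{j-k}u$ and $\rho_j=\kappa^{j-k}\|u\|_H$. Then $\|u_j\|_H\le\rho_j$, so $\|u_0\|\le\Delta$. By the choice of $k$,
$$\rho_0\ge\sqrt\mu\,\min\{\epsilon,\eta,\Delta/2\}.$$
A polynomial $G$ therefore ensures $\xi\le\rho_0^2$.

Let $q_j$ be the checkpoint after $j$ amplifications, and put $e_j=\|q_j-c-u_j\|_H$. The seed target depends only on $c$, so Lemma 10 applies to it. There is $C_1\le C$ such that $e_0\le C_1\rho_0^2$ and, whenever $e_j\le\rho_j$,
$$e_{j+1}\le\|T\|_He_j+C_1\rho_j^2 .$$
Choose $\eta$ so small that realizability applies at radius $2\rho_k$ and $3bC_1\rho_k\le1$. By (7) and $\rho_{j+1}=\kappa\rho_j$, induction gives
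$$e_j\le3bC_1\rho_j^2\qquad(0\le j\le k).$$
Thus the error stays quadratic in the displacement throughout the amplification. Decreasing $\eta$ by a polynomial factor, we obtain $\|q_k-c-u\|\le\|u\|/2$.

Each pass therefore reduces $\|\theta^*-c\|$ by at least $\frac12\min\{\eta,\|\theta^*-c\|\}$. It follows that $\|c\|\le3$ throughout, and that there are at most $C\log(4/\epsilon)$ passes. Each takes at most $1+Ck\le C\log(2+\Delta^{-2})$ rounds. This is the claimed bound on $K$.

Lemma 10 is used at most twice per batch. The failure probability is at most $2K/G\le0.1$.

(b) Work on the event of Lemma 9, which has probability at least $0.9-n\beta$. Let $r_k=\max_{j\le k}\|\theta_j-\theta_0\|$. While $r_k\le1$, Lemma 9 with $c=\theta_0$ gives
$$r_{k+1}^2+2\delta_1^2\le\frac{3B}\mu\,(r_k^2+2\delta_1^2).$$
Iterate from $r_0=0$, stopping at $K$ or at the first $k$ with $r_k>1$. ∎

## D Finite-window models

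**Verification of the assumptions.** Compactness gives $B$ and a lower bound $p_{\min}>0$ on token probabilities. We may take $\ell\ge1$. The windows form a Markov chain whose $\ell$-step transition probabilities are all at least $p_{\min}^\ell$. Hence the chain contracts total variation geometrically, uniformly in the parameter.

Its kernel is Lipschitz in the parameter. Telescoping shows that the law of the window and next token at time $d$ is Lipschitz as well, uniformly in $d$. This gives $L$, and it gives $H_i=\bar H_i+O(1/D)$.

Each block of $\ell$ tokens equals any given word with conditional probability at least $p_{\min}^\ell$. By Azuma's inequality, there is $c_1>0$ such that every window occurs at least $c_1D$ times, except with probability $e^{-\Omega(D)}$. Let $\mathcal R_i$ be this event.

On $\mathcal R_i$ we have $\mathsf d_z\ge c_1\psi_i$, where $\psi_i(\theta,\theta')$ sums the squared Hellinger distances over all windows. An injective immersion of a compact convex set is bi-Lipschitz. Thus
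$$\inf_{\theta\ne\theta'}\frac{\sum_i\lambda_i\psi_i(\theta,\theta')}{\|\theta-\theta'\|^2}>0\qquad(\lambda\in\Lambda).$$
The ratios $\psi_i/\|\theta-\theta'\|^2$ are bounded, so this infimum is continuous in $\lambda$. Compactness of $\Lambda$ gives $\mu$.

Now take $G=D^a$ and consider the first $D$ rounds. Put $\delta=\sqrt{\log D/D}$. Then $\delta_1$ and $\Delta$ are both of order $\delta$, and $\xi=o(\delta)$.

**Lemma 13.** With probability at least $0.9-o(1)$, the following holds for all $\|c\|\le3$ and all $\rho$ below a fixed constant. If a weighting is supported on responses with $\|\theta_z\|\le3$ and $\|\theta_z-c\|\le\rho$, then
$$\sum_zw_z\bar H_{i(z)}(c)(\hat\theta-\theta_z)=O(\delta+\rho^2),$$
where $i(z)$ is the question of $z$.

*Proof.* By geometric contraction, the Doob martingale of each entry of $\nabla^2f(\theta_z;z)$ has increments $O(1/D)$. By Azuma's inequality and a union bound over polynomially many responses, with probability $1-o(1)$ we have $\nabla^2f(\theta_z;z)=\bar H_{i(z)}(\theta_z)+O(\delta)$ for every $z$.

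On the event of Lemma 9, $\nabla f(\theta_z;z)=O(\delta)$ and $\|\hat\theta-c\|=O(\rho+\delta)$. Taylor expansion gives
$$\nabla f(\hat\theta;z)=\bar H_{i(z)}(c)(\hat\theta-\theta_z)+O(\delta+\rho^2).$$
The minimizer is interior, so these gradients have weighted sum zero. ∎

### D.1 Proof of Theorem 5

Commuting self-adjoint matrices have a common orthonormal eigenbasis. In this basis, every quadratic form $\bar H_i(\theta_0)$ is diagonal with nonnegative entries. The diagonal entries of $\bar H_\lambda(\theta_0)$ are bounded below, uniformly over $\Lambda$.

Apply Lemma 13 at $c=\theta_0$. Each coordinate of $\hat\theta-\theta_0$ is a convex combination of the same coordinate of the vectors $\theta_z-\theta_0$, up to $O(\delta+\rho^2)$. Let $\rho_k$ be the largest absolute coordinate of $\theta_j-\theta_0$ over $j\le k$. While $\rho_k$ is small,
$$\rho_{k+1}\le\rho_k+C(\delta+\rho_k^2).$$
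By induction, $\rho_k\le2Ck\delta\le\sqrt\delta$ for all $k\le1/(2C\sqrt\delta)$. This is the claim.

For $N=2$, the matrices commute because $A_{\{1\}}+A_{\{2\}}=I$. The case $N=1$ is immediate. ∎

### D.2 Proof of Theorem 6

Suppose the gradient norm exceeds $\epsilon$ at $\theta_0,\dots,\theta_k$. The greedy step is at least as good as any feasible weighting.

Apply Lemma 10 to the point at distance $\Delta$ from $\theta_k$ along the negative gradient. This lowers $\mathcal L_{\rm val}$ by at least $\epsilon\Delta/2\ge c_2\delta$ for large $D$. The loss therefore decreases, and the checkpoints stay in the ball of radius $3$. Since the loss is bounded, (a) follows.

For (b), partition that ball into finitely many cells of a small fixed diameter. Let $\theta_j$ be the first checkpoint in the cell of $\theta_k$. Put $v=\theta_j-\theta_k$ and $\rho=\|v\|$.

Use question weights $\lambda$, with $\theta_j$'s batch for question $i$ and $\theta_k$'s batch for the others. By Lemma 13, this gives
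$$\hat\theta=\theta_k+\lambda_i\bar H_\lambda^{-1}\bar H_iv+O(\delta+\rho^2).$$
By the spanning condition and compactness, some such choice lowers the loss by at least $c_3\rho-C(\delta+\rho^2)$. For sufficiently small cells, this is at least $c_3\rho/2-C\delta$.

The greedy decrease is at least the larger of this quantity and $c_2\delta$. It is therefore at least $c_4(\delta+\rho)$. Since the loss is Lipschitz,
$$g_k:=\delta+\mathcal L_{\rm val}(\theta_j)-\mathcal L_{\rm val}(\theta_k)\le C(\delta+\rho).$$
Thus $g_k$ grows by a fixed factor greater than one between consecutive visits to the same cell. It starts at $\delta$ and is bounded. Each cell is visited $O(\log D)$ times, which proves (b). ∎

## E Proof of Proposition 7

Let $\sigma$ be the sigmoid. Then $H_i=\sigma'(a_i^\top\theta)\,a_ia_i^\top$.

(a) The basis dual to the features diagonalizes every quadratic form $H_i$.

(b) No two features are parallel, and any $N-1$ of them span $\mathbb R^h$. Apply Lemma 2 with $s=2$.

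(c) Fix nonzero $g,v$. At least $h+2$ features are not orthogonal to $v$. Keep $h+2$ of them, and flip their signs so that $a_i^\top v>0$. This does not change $H_i$.

If $\lambda$ is uniform on a basis among these features, then $\lambda_ig^\top H_\lambda^{-1}H_iv$ equals $a_i^\top v$ times the coefficient of $a_i$ in the expansion of $g$. We claim that some such coefficient is positive.

Suppose not. Consider the affine plane $\{\alpha\in\mathbb R^{h+2}:\sum_i\alpha_ia_i=g\}$ and its $h+2\ge4$ lines $\{\alpha_i=0\}$. Any two of these lines meet in exactly one point, and $\alpha\le0$ at every such point.

No line contains three distinct intersection points. Otherwise another coordinate would vanish at the middle one and have opposite signs at the outer two. The lines are not all concurrent, because $g\ne0$, so three of them form a triangle. A fourth line must meet each of these three at a vertex of the triangle. It then contains two vertices and coincides with a side, a contradiction.

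Positivity persists when $\lambda$ is perturbed to have full support. By compactness over $\theta$ and unit vectors $g,v$, finitely many such $\lambda$ suffice. Choose $\lambda_{\min}$ so that $\Lambda$ contains them.

(d) There is a multiset $\mathcal Z\subset\{\pm1\}^{h/2}$ of size $O(h^2)$ whose uniform distribution has unbiased, four-wise independent coordinates [22]. Orthogonality of the coordinates forces $|\mathcal Z|\ge h/2$.

Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at angles $0^\circ,60^\circ,120^\circ$. Use the features $a=s\,e_j\otimes\zeta$ for $\zeta\in\mathcal Z$ and $j\le3$, where $s$ is a small absolute constant. Let $S_j$ be the $j$-th group. Averaging over questions,
$$\mathbb E\,aa^\top=\tfrac{s^2}2I,\qquad\mathbb E(a^\top u)^4\le3s^4\|u\|^4 .$$
These bounds give $L=O(1)$. Also $B=O(h^{3/2})$.

For a unit vector $u$ and $\theta\in\Theta$,
$$\mathbb E\big[(a^\top u)^2\mathbf 1\{|a^\top\theta|>1\}\big]\le\mathbb E(a^\top u)^2(a^\top\theta)^2\le48s^4 .$$
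For logits in $[-1,1]$, squared Hellinger distance is at least a constant times the squared difference of logits. Assumption 2 therefore holds with $\beta=0$ and $\mu$ proportional to $s^2/2-96s^4>0$.

Finally, $|\sigma'(t)-\frac14|\le t^2/16$. So, uniformly on $\Theta$,
$$H=\tfrac{s^2}8I+O(s^4),\qquad A_{S_j}=\tfrac23e_je_j^\top\otimes I+O(s^2).$$
Hence $[A_{S_1},A_{S_2}]$ is within $O(s^2)$ of $\sqrt3/9$ times an orthogonal matrix. For small $s$, this gives $(1,\gamma)$-diversity with an absolute constant $\gamma>0$. ∎
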